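# MINIMIZING A PIECEWISE CONVEX SUBMODULAR FUNCTION, ONE REGIME AT A TIME: AN ALGORITHM

Claude

*Autonomous unpublished manuscript*

## Section 1. Introduction and Review of the Literature.

In this paper we show that a submodular function can be minimized efficiently if its domain is divided into a moderate number of ordered regimes and it can be minimized efficiently on boxes within a single regime.

The question comes from the continuous-time network of Joneja and Roundy. A cut in that network assigns a time to each node, and its cost is a submodular function of these times. When the supplies are piecewise linear, the number of breakpoints that the cut has passed can only grow as the cut moves to the right. Between two cuts that have passed the same breakpoints, the problem is a linear program. Joneja and Roundy solved the problem on trees. They asked for an algorithm that allows cycles and time lags, and they noted that their application needs only the cut.

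We keep these features and discard the network. Let \(f\) be any submodular function on \(\{0,\dots,T\}^N\) with \(|f|\le U\). Each point has a *regime* in \(\{0,\dots,K\}\), which we can compute and which never decreases when coordinates increase. We assume that \(f\) can be minimized over any box that lies within one regime. Our main result, Theorem 2, is that an \(\epsilon\)-optimal point can then be found deterministically, with a number of local minimizations and other operations that is polynomial in
\[
N,\qquad K,\qquad \log T,\qquad \log(U/\epsilon).
\]
The boundaries between regimes may be curved and may involve all of the variables, so that exponentially many boxes are needed to cover one regime. The function need not be a sum of small terms.

As a consequence, a Lipschitz submodular function on \([0,1]^N\) that is convex on each cell of an arrangement of \(K\) given hyperplanes can be minimized from function values alone. The time is polynomial in the input size and \(\log(1/\epsilon)\), although there may be exponentially many cells and local minima (Theorem 3).

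**Review of the Literature.**

Möhring et al. (2003) solve scheduling problems with start-time dependent costs and arbitrary lags as minimum cut problems whose size is proportional to \(T\). Chawla and Sheridan (2026) condense the time-expanded network when all transit times are equal. For general Lipschitz submodular functions, the algorithms of Bach (2019) and of Axelrod, Liu and Sidford (2020) are polynomial in \(1/\epsilon\).

Logarithmic dependence on the horizon or the accuracy is classical for convex functions (Grötschel, Lovász and Schrijver (1988)) and for L♮-convex functions (Murota (2003)). Beyond convexity, the closest work we know of is the following.

* Hoppe and Tardos (2000) test the feasibility of flows over time by minimizing a submodular set function whose values are those of linear programs. Han, Gómez and Pang (2022) treat convex submodular problems with indicator variables in the same way. This method needs an explicit representation of the nonconvexity by discrete variables. Our Lemma 2 is a version of it.
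* Bodirsky, Mamino and Viola (2018) minimize sums of piecewise linear *homogeneous* submodular functions of fixed arity, by sampling the domain. They conjecture that homogeneity is not needed.

We know of no earlier algorithm that is polynomial in \(\log(1/\epsilon)\) for piecewise convex submodular functions given by an oracle, and of no earlier reduction from global to regime-wise minimization.

Several of our tools are adapted from earlier work. Lemma 1 is the inequality behind the greedy algorithm of Edmonds (1970). Modifying a problem until it has a long chain of tight sets is an idea of Hoppe and Tardos. Lemma 5 uses the consecutive-ones argument of Hoffman and Schwartz (1978). Procedure Closure is an approximate version, for long chains, of a procedure of Bixby, Cunningham and Topkis (1985). Procedure Sharpen uses multiplicative weights (see Arora, Hazan and Kale (2012)).

**Overview of the Paper.**

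Section 2 states the problem and proves three basic lemmas. Section 3 gives a min-max theorem and shows that the dual solutions we use are stable. Section 4 contains the algorithm and its analysis. Section 5 treats piecewise convex costs, and Section 6 discusses limitations. The appendix returns to job shop scheduling.

## Section 2. Problem Formulation and Preliminaries.

Let \(X=\{0,\dots,T\}^N\), \(T\ge2\), with corners \(\mathbf 0\) and \(\mathbf T\). A point of \(X\) is called a *cut*. We write \(\vee\) and \(\wedge\) for the coordinatewise maximum and minimum. A *box* is a set \([p,q]=\{x:p\le x\le q\}\), where \(p\le q\). The problem is
\[
\text{(C)}\qquad \min\{f(x):x\in X\}.
\]
We assume that the data have the following properties.

**Property I.** \(f\) is submodular: \(f(x\vee y)+f(x\wedge y)\le f(x)+f(y)\). A bound \(U\ge\max|f|\) is known.

**Property II.** We have an oracle for a nondecreasing map \(\rho:X\to\{0,\dots,K\}\), \(K\ge1\). A box \([p,q]\) is called *plain* if \(\rho(p)=\rho(q)\).

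**Property III.** We have a deterministic oracle that accepts a plain box \(B\) and returns a point \(x\in B\) and a rational number. Both \(f(x)\) and the number are within a tolerance \(\delta\ge0\) of \(\min_Bf\).

A single point is a plain box, so we can evaluate \(f\) to within \(\delta\). A *unit box* is one with \(q_b-p_b\le1\) for all \(b\). A box is *easy* if it is plain or is a unit box. Sub-boxes of easy boxes are easy.

A function \(\sum_bh_b(x_b)\) is *separable*. Adding one to \(f\) preserves submodularity. A *step function* is a separable function whose components are given by lists of intervals and values.

If the range of each coordinate is partitioned into intervals, the products of these intervals are called *cells*. Numbering the intervals in order gives each cell an index vector. The index \(k(x)\) of the cell that contains \(x\) preserves \(\vee\) and \(\wedge\).

We use three standard facts. Minimizing a submodular function over some of its variables, or over each cell, gives a submodular function. A function on an integer box is submodular if and only if its mixed second differences are nonpositive (Topkis (1978)). Finally, a rational-valued submodular function on an integer box can be minimized in oracle time polynomial in the dimension and the sum of the side lengths (Schrijver (2000)).

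For \(B=[p,q]\) let \(\pi_B(x)=(x\vee p)\wedge q\). Let \(P\) be a chain \(p^0\le\dots\le p^m\) that joins the two corners of a box. Its *layers* are the boxes \(B_l=[p^{l-1},p^l]\). For any function \(g\) on the box, define
\[
g^P(x)=\sum_{l=1}^mg(\pi_{B_l}(x))-\sum_{l=1}^{m-1}g(p^l).\tag{1}
\]

**Lemma 1.** If \(g\) is submodular, then \(g^P\) is submodular and \(g^P\le g\). Equality holds on each layer, and it holds everywhere if \(g\) is separable.

**Proof.** Each \(\pi_B\) preserves \(\vee\) and \(\wedge\), so \(g^P\) is submodular. Summing
\[
g(x\vee p^{l-1})+g(p^l)\ge g(\pi_{B_l}(x))+g(x\vee p^l)
\]
over \(l=1,\dots,m-1\) gives \(g^P\le g\). If \(x\) lies in a layer, all terms of (1) other than \(g(x)\) cancel. In one dimension every point lies in a layer, which gives the last statement. □

**Lemma 2.** Let \(P\) have easy layers and let \(h\) be a step function. In polynomial time we can find a point that minimizes \(f^P+h\) to within \(\zeta\), and an estimate of the minimum with error at most \(\zeta\). Here \(\zeta\) is \(\delta\) times a polynomial in \(N\), \(m\) and the number of steps of \(h\). In particular, this applies to \(f+h\) on an easy box.

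**Proof.** Partition each coordinate so that \(h\) is constant on cells and each value \(p^l_b\) is an interval by itself. On a given cell, a coordinate affects at most one term of (1), so these terms can be minimized separately. The image of the cell under \(\pi_{B_l}\) is a plain box, since it is a single point when \(B_l\) is a unit box. Property III therefore gives the minimum of \(f^P+h\) on the cell, and a minimizing point, to within \(\delta'=2m\delta\).

The true cell minima are submodular in the index \(k\), so the mixed second differences of the estimates are at most \(4\delta'\). Subtracting \(2\delta'(\sum_bk_b)^2\) makes the estimates exactly submodular. We minimize the resulting function. The error is \(O(\delta'n^2)\), where \(n\) is the total number of intervals. □

**Lemma 3.** Let \(\Theta>0\), and let \(g\ge-\Theta\) be submodular on \(X\). Fix a partition into cells and a chain of cells. There is a separable function \(\ell\le g\), constant on cells, whose components have jumps of absolute value at most \(2\Theta\), and which satisfies
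\[
\ell\ge\min\{\textstyle\min_Cg,\ \Theta\}\quad\text{on each cell }C\text{ of the chain.}
\]
If \(g=f^P+h\) as in Lemma 2, each jump can be computed to within \(2\zeta\) in polynomial time.

**Proof.** Let
\[
H(k)=\min_x\,[\,g(x)+2\Theta\|k(x)-k\|_1\,].
\]
This function is submodular, and it changes by at most \(2\Theta\) between adjacent indices. If \(C\) has index \(k\), then \(\min\{\min_Cg,\Theta\}\le H(k)\le\min_Cg\).

Extend the given chain of indices to a maximal chain \(P'\). Each layer of \(P'\) is a single step in one coordinate. Hence \(H^{P'}\) is separable, and its jumps are the differences of \(H\) along \(P'\). By Lemma 1, \(\ell(x)=H^{P'}(k(x))\) has the required properties. Lemma 2 evaluates \(H\). □

**Notation**

* \(\kappa=\lceil\log_2T\rceil\).
* \(\rho(x)\): the regime of the cut \(x\).
* \(\pi_B(x)\): the point of the box \(B\) nearest to \(x\).
* \(f^P\): the lower bound (1) given by the chain \(P\).
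* \(1_S\): the indicator function of the set \(S\).

## Section 3. Duality and Calibrations.

By Lemmas 1 and 2, every chain with easy layers gives a computable lower bound for (C). These chains play the part that flows play in a network. We construct them by lowering \(f\) until it nearly vanishes along an entire chain.

A *slice* is a set \(\{x\in X:x_a=t\}\). Its indicator function is separable. A *calibration* is a list of entries \((S_i,v_i,q^i)\), \(i=0,1,\dots\), with the following properties.

(a) \(S_0=X\), and \(S_1,S_2,\dots\) are distinct slices.

(b) The points \(q^i\in S_i\), called *pivots*, are pairwise comparable. They need not be distinct.

(c) For \(i\ge1\) we have \(v_i\ge0\), and \(v_i=0\) if \(S_i\) contains a pivot \(q^j\) with \(j<i\).

(d) The *residual* \(D=f-\sum_iv_i1_{S_i}\) is nonnegative on every layer of the chain formed by the distinct pivots, \(\mathbf 0\) and \(\mathbf T\).

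The *error* \(e\) of the calibration is the sum of \(D\) over the distinct pivots. Lemma 1 and (d) show that for every cut \(x\) and every layer \(Q\),
\[
D(x)\ge D(\pi_Q(x))-e\ge-e.\tag{2}
\]
By (c), \(f\ge v_0+D\), with equality at \(q^0\). Hence
\[
f(q^0)\le\min f+2e.\tag{3}
\]

A calibration is *extended* by a slice \(S\) as follows. If \(S\) is already listed, nothing is done. If \(S\) is not listed but contains a pivot \(q\), we append \((S,0,q)\). Otherwise \(S\) meets exactly one layer, in a box \(B\). We find \(q\in B\) and a number \(w\le\min_BD\), and we append \((S,\max\{w,0\},q)\).

The result is a calibration, and its error has grown by at most \(D(q)-w\). An extension never increases the residual. It does not change the residual at a point \(x\) if each slice through \(x\) already contains a pivot.

If the \(2N\) *boundary slices* \(\{x_a=0\}\) and \(\{x_a=T\}\) are listed, then \(\mathbf 0\) and \(\mathbf T\) are pivots. A calibration is *fine* if these slices are listed and all of its layers are easy. A fine calibration can be extended by means of Lemma 2. It remains fine, and its error grows by at most \(3\zeta\). We call this a *cheap extension*.

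**Lemma 4.** Let \(p\le p'\) be pivots.

(a) Let \(\chi\) be a function on pivots whose values are not altered by extensions, with \(\chi(p)\ne\chi(p')\). With at most \(N\kappa\) extensions we can find pivots \(p\le r\le r'\le p'\) such that \([r,r']\) is a unit box and \(\chi(p)=\chi(r)\ne\chi(r')\).

(b) Let \(B\) be a box. With at most \(KN\kappa\) extensions we can find a chain of at most \(2K+2\) pivots from \(p\) to \(p'\) whose image under \(\pi_B\) has easy layers.

**Proof.** For (a), start with \(r=p\) and \(r'=p'\). While \(r'_a-r_a\ge2\) for some \(a\), extend by the slice \(x_a=\lfloor(r_a+r'_a)/2\rfloor\). A pivot on this slice lies between \(r\) and \(r'\). It replaces \(r\) if its \(\chi\)-value is \(\chi(p)\), and it replaces \(r'\) otherwise. Each coordinate is used at most \(\kappa\) times.

For (b), let \(\chi=\rho\circ\pi_B\). If \(\chi(p)=\chi(p')\) we are done. Otherwise apply (a). The images of \([p,r]\) and \([r,r']\) are a plain box and a unit box. Now restart from \(r'\). Since \(\chi\) has increased, this happens at most \(K\) times. □

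**Theorem 1 (Duality).** We have \(\min f=\max_P\min f^P\), where \(P\) ranges over the chains from \(\mathbf 0\) to \(\mathbf T\) that have at most \(2K+2\) points and easy layers.

**Proof.** Lemma 1 gives \(\min f\ge\min f^P\). For the converse, start with the entry \((X,\min f,q^0)\), where \(q^0\) is optimal. Extend by the boundary slices, and apply Lemma 4(b) to \(\mathbf 0\), \(\mathbf T\) and \(B=X\). Use exact minimizers and minima throughout, so that the error stays zero. Then \(D\ge0\) by (2), and \(D\) vanishes on the resulting chain \(P\). Hence
\[
f^P=D^P+\sum_iv_i1_{S_i}\ge v_0=\min f.\qquad\square
\]

An example with real coordinates shows why a good chain is hard to find. On \([0,1]^2\) let
\[
f(x)=\min\{x_1+x_2,1\}-x_1/3-2x_2/3 .
\]
The minimum is \(0\). The three-point chain that crosses the line \(x_1+x_2=1\) at \((t,1-t)\) gives \(\min f^P=-|t-1/3|\). Thus the crossing must be located precisely, even though its cost, \(4/9\), is far from optimal.

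Our algorithm uses each calibration as a guide in building a more accurate one. This works because calibrations are stable. Each \(v_i\) depends on as many as \(N\) earlier values, so one might expect discrepancies to grow exponentially along the list. The next lemma shows that they do not.

**Lemma 5.** Consider two calibrations that each have at most \(L\) entries and error at most \(E\), where \(E>0\). If their sets \(S_0,\dots,S_i\) agree, then
\[
|v_j-v'_j|\le10NL^2E\qquad\text{for all }j\le i.
\]

**Proof.** Fix a list of at most \(L\) sets as in (a). For a submodular function \(F\), put \(F_{-1}=F\) and define recursively
\[
v_j(F)=\min_{S_j}F_{j-1},\qquad F_j=F_{j-1}-v_j(F)1_{S_j}.
\]
Then \(F_j\ge0\) for \(j\ge0\), and \(v_j(F)\ge0\) for \(j\ge1\). We first show that for submodular \(F\) and \(F'\),
\[
|v_j(F)-v_j(F')|\le L\,\|F-F'\|_\infty.\tag{4}
\]

Let \(F^\lambda=(1-\lambda)F+\lambda F'\). The numbers \(v_j(F^\lambda)\) are continuous and piecewise affine in \(\lambda\in[0,1]\). Consider an open interval on which all of them are affine. A nonnegative affine function on this interval is either always zero or never zero. Hence the zero set \(Z_j\) of \(F^\lambda_j\) does not depend on \(\lambda\) there. The sets \(Z_0\subseteq Z_1\subseteq\cdots\) are closed under \(\vee\) and \(\wedge\), and \(Z_j\) meets \(S_j\).

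We choose pairwise comparable points \(y^j\in Z_j\cap S_j\) in turn. Let \(j\ge1\) and \(S_j=\{x_a=t\}\). If an earlier point lies in \(S_j\), we use it again. Otherwise take any point of \(Z_j\cap S_j\). Form its join with the earlier points whose \(a\)th coordinate is less than \(t\), and then the meet with the remaining earlier points. The result is the required \(y^j\).

Let \(I\) consist of \(0\) and the indices \(j\) for which \(v_j(F^\lambda)>0\) on the interval. The other values vanish there, so
\[
\sum_{k\in I}1_{S_k}(y^j)\,v_k(F^\lambda)=F^\lambda(y^j),\qquad j\in I.
\]
If \(k\in I\) and \(k>j\), then \(y^j\notin S_k\), since otherwise \(v_k(F^\lambda)=0\). Thus the matrix of this system is triangular with unit diagonal. When its rows are sorted along the chain, the ones in each column are consecutive. The matrix is therefore totally unimodular, and its inverse has entries in \(\{0,\pm1\}\). It follows that each \(v_k(F^\lambda)\) has slope at most \(L\|F-F'\|_\infty\) in absolute value. This proves (4).

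Now take one of the two calibrations. Partition each coordinate into at most \(2L+1\) intervals so that each pivot is a cell. By (2) we can apply Lemma 3 to \(D\) with \(\Theta=E\). This gives a separable \(\ell\le D\) that equals \(D\) at every pivot, with
\[
\|\ell\|_\infty\le E+N\cdot2L\cdot2E\le5NLE .
\]
By (c), the function \(f-\ell-\sum_{k\le j}v_k1_{S_k}\) is nonnegative and vanishes at \(q^j\). By induction, \(v_j=v_j(f-\ell)\) for all \(j\). In the same way \(v'_j=v_j(f-\ell')\) for the other calibration. The result follows from (4), applied to the common part of the two lists. □

## Section 4. Solving (C).

By (3), it is enough to compute a calibration with small error. The algorithm works in phases, each of which halves a bound \(E\) on the error. A phase must minimize over boxes that are not easy. Procedure Sharpen does this with the help of the calibration from the previous phase, and it calls Procedure Closure.

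Let \(0<\epsilon\le U\) be the desired accuracy. Let \(R\) be an upper bound on the number of entries in any calibration formed during the run, and on the product \(MN\), where \(M\) is defined in (7) below. The proof of Theorem 2 gives a polynomial bound that is known in advance. We take \(\delta\) so small that all evaluations of \(f\), and all uses of Lemma 2, have error at most
\[
\zeta=\epsilon/(256R^2).
\]

**The Cut Algorithm**

*Step 1: Initialize.* Start with the entry \((X,-U,\mathbf 0)\). Extend by the boundary slices, and apply Lemma 4(b) to \(\mathbf 0\), \(\mathbf T\) and \(B=X\). In these extensions use \(w=0\) and any point of the box in question. Set \(E=4U(1+2N+KN\kappa)\).

*Step 2: Begin a Phase.* If \(E\le\epsilon\), return \(q^0\). Otherwise call the current calibration *old*. Let \(L\) be its number of entries plus \(KN\kappa\), and set
\[
\eta=E/(8L),\qquad\theta=2E+10N(N+1)L^2E.
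\]

*Step 3: Build a New Calibration.* Use the sets \(S_0,S_1,\dots\) of the old list, in the same order. Then apply Lemma 4(b) to \(\mathbf 0\), \(\mathbf T\) and \(B=X\). Each additional slice that this requires is first added to the old calibration by a cheap extension.

Suppose that entry \(i\) calls for minimizing the current new residual \(D'\) over a box \(B\). (For \(i=0\) we take \(D'=f\) and \(B=X\).) Let \(v_i\) be the old value of this entry. Let \(n_B(x)\) be the number of coordinates in which \(x\) and \(\pi_B(x)\) differ. Apply Procedure Sharpen to
\[
\Phi=D'-v_i1_{S_i}+4\theta\,n_B .\tag{5}
\]
Use the point \(q\) that it returns, and let \(w\) be the estimate of \(D'(q)\) minus \(\eta+\zeta\). For \(i=0\) the entry is \((X,w,q)\).

*Step 4: End the Phase.* Discard the old calibration, halve \(E\), and go to Step 2.

In every phase \(E>\epsilon\) and we may assume \(L\le R\). Hence
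\[
R\zeta\le\eta/32.\tag{6}
\]
The procedures use the constants
\[
\Gamma=7N(2K+1)\theta,\quad
\Theta=13K^2N(N+2)\Gamma,\quad
M=\Big\lceil\frac{16K\Theta}{\eta}\Big\rceil,\quad
\gamma=\frac{\eta}{40M\Theta}.\tag{7}
\]
They operate on a *working copy* of the old calibration, and all of their extensions are cheap. We write \(\bar D=D+E\), where \(D\) is the current residual of the copy, and we write \(\tilde D\) for the oracle's estimate of \(\bar D\).

Procedure Closure finds out how late the other coordinates of a cut with small residual must be, given that coordinate \(b\) is at least \(t\). It moves down the chain of pivots while holding a set \(A\) of coordinates fixed. Whenever the residual has risen too far, it finds a coordinate that is responsible and fixes that one as well.

**Procedure Closure**

Input: a coordinate \(b\) and a time \(t\). Output: a cut \(z\).

*Step 1.* Extend by \(\{x_b=t\}\), and let \(q\) be a pivot on this slice. Set \(A=\{b\}\), \(z_b=t\), and \(z_c=0\) for \(c\ne b\).

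*Step 2.* If \(\tilde D(z)\le(|A|+1)\Gamma\), return \(z\).

*Step 3.* Apply Lemma 4(a) to \(\mathbf 0\le q\), where \(\chi(p)\) records whether \(\tilde D(p\vee z)>(|A|+1)\Gamma\). This gives pivots \(r\le r'\).

*Step 4.* Apply Lemma 4(b) to \(r\le q\) and the box \([z,\mathbf T]\). In the resulting chain choose consecutive pivots \(s\le s'\) that maximize \(\tilde D(s\vee z)-\tilde D(s'\vee z)\). The box \(B=[s\vee z,s'\vee z]\) is easy.

*Step 5.* For each \(c\notin A\), estimate \(\beta_c=\min\{\bar D(y):y\in B,\ y_c=s_c\}\) by Lemma 2. Add to \(A\) the coordinate \(c\) with the largest estimate. Set \(z_c=r'_c\) and \(q=r'\), and go to Step 2.

Procedure Sharpen keeps a probability distribution for each coordinate of an unknown minimizer of \(\Phi\). The quantiles of these distributions form a monotone path, which changes regime at most \(K\) times. Each round either finds a good point near this path or moves the distributions toward the minimizer.

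**Procedure Sharpen**

Input: \(\Phi\), the sum of \(f\) and a step function. Output: a cut.

Let \(\mu_1,\dots,\mu_N\) be uniform on \(\{0,\dots,T\}\). Perform the following round \(\lceil4N^2(\kappa+1)/\gamma^2\rceil+1\) times. Then return the recorded point with the smallest estimated value of \(\Phi\).

*Step 1: Form the Quantile Boxes.* Make a fresh working copy. For \(0\le\lambda\le1\) let
\[
x_b(\lambda)=\min\{t:\mu_b(\{0,\dots,t\})\ge\lambda\}.
\]
Put \(z^k=x(k/M)\) for \(0\le k\le M\), and \(Q_k=[z^{k-1},z^k]\) for \(1\le k\le M\). For all \(k\ge1\) and all \(b\), let \(u^{k,b}\) be the output of Closure for \(b\) and \(z^{k-1}_b\).

*Step 2: Test for a Conflict.* If \(u^{k,b}_a>z^k_a\) for some \(k,b,a\), define *losses* as follows and go to Step 5. Let \(h_b\) be the indicator of \(t\ge z^{k-1}_b\), let \(h_a\) be the indicator of \(t\le z^k_a\), and let all other \(h_c\) be zero.

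*Step 3: Build a Chain.* Put \(u^k=\bigvee_bu^{k,b}\), \(u^0=\mathbf 0\) and \(u^{M+1}=\mathbf T\). For each \(k\) with \(\rho(u^k)<\rho(u^{k+1})\), call the indices \(k\) and \(k+1\) *bad*, and apply Lemma 4(b) to \(\mathbf 0\), \(\mathbf T\) and the box \([u^k,u^{k+1}]\). Let \(P\) consist of all the resulting image chains together with \(\mathbf 0\) and \(\mathbf T\). For each \(j\) that is not bad, minimize \(\Phi\) over \(Q_j\) by Lemma 2 and record the point.

*Step 4: Compute the Losses.* Partition coordinate \(b\) into the single values \(z^k_b\) and the gaps between them. Apply Lemma 3 to \(\Phi^P\), \(\Theta\) and the chain of cells visited by \(x(\lambda)\). Let \(h_b\) be the computed \(b\)th component of \(\ell\), shifted to have minimum zero and divided by \(5M\Theta\).

*Step 5: Update.* Multiply each \(\mu_b(t)\) by \(1-\gamma h_b(t)/(2N)\), and normalize.

**Theorem 2.** There is a polynomial \(\Pi\) with the following property. Let \(n=N+K+\log T+\log(U/\epsilon)\). If Properties I–III hold with \(\delta\le\epsilon/\Pi(n)\), then the Cut Algorithm returns a cut of cost at most \(\min f+\epsilon\). It uses at most \(\Pi(n)\) oracle calls and arithmetic operations, on numbers of polynomial length. In particular, if \(f\) is integer-valued and \(\delta=0\), then (C) is solved exactly in polynomial time.

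**Proof.** We show that whenever Step 2 of the algorithm is reached, the current calibration is fine and has error at most \(E/2\). This holds the first time, because the residual \(f+U\) lies in \([0,2U]\). Assume that it holds at the start of a phase.

By (6), cheap extensions add at most \(3R\zeta\le E/2\) to the error. The old calibration and its working copies therefore always have error at most \(E\). By (2), \(\bar D\ge0\). Also \(\bar D\le2E\le\theta\) at every pivot. We will often use the fact that a nonnegative submodular function \(g\) satisfies
\[
g(x\vee y)\le g(x)+g(y),\qquad g(x\wedge y)\le g(x)+g(y).\tag{8}
\]

**Claim 1:** Closure executes Step 2 at most \(N\) times. Its output satisfies \(z_b=t\) and \(\bar D(z)\le(N+2)\Gamma\). If a cut \(x^*\) satisfies \(x^*_b\ge t\), and \(\bar D(x^*)\le3\theta\) when the procedure is called, then \(x^*\ge z\).

**Proof of Claim 1:** Every slice through \(z\) contains a pivot, so extensions do not alter \(\tilde D(p\vee z)\) for any pivot \(p\). We show that whenever Step 2 is reached,

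(i) \(z_c\ge q_c\) for \(c\in A\), and \(z_c=0\) for \(c\notin A\);

(ii) \(\tilde D(q\vee z)\le|A|\Gamma\);

(iii) \(x^*\ge z\) for every \(x^*\) as in the claim.

These hold after Step 1, when \(q\vee z=q\). If \(|A|=N\), then \(q\vee z=z\) and the procedure stops. Suppose that it does not stop. Then \(\chi(\mathbf 0)\ne\chi(q)\) by (ii), so Step 3 is valid. It gives
\[
\tilde D(r\vee z)>(|A|+1)\Gamma\ge\tilde D(r'\vee z).\tag{9}
\]

By (ii) and (9), \(\tilde D(p\vee z)\) falls by more than \(\Gamma\) as \(p\) goes from \(r\) to \(q\). The chain in Step 4 has at most \(2K+1\) layers. Putting \(\beta=\bar D(s'\vee z)\), we get
\[
\bar D(s\vee z)-\beta\ge7N\theta-2\zeta\ge7N\theta-\theta .
\]
For \(y\in B\) we have \(y\vee s'=s'\vee z\), so (8) gives \(\beta\le\bar D(y)+\theta\). Thus \(\bar D-\beta+\theta\) is nonnegative and submodular on \(B\).

By (i), the coordinates in \(A\) are constant on \(B\). The meet of the minimizers that define the numbers \(\beta_c\) is therefore \(s\vee z\). Applying (8) on \(B\) gives
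\[
7N\theta\le\bar D(s\vee z)-\beta+\theta\le\sum_{c\notin A}(\beta_c-\beta+\theta).
\]
Hence some \(\beta_c\) is at least \(\beta+6\theta\). The coordinate chosen in Step 5 has \(\beta_c\ge\beta+6\theta-2\zeta\ge\beta+5\theta\).

By (iii), the point \(y=(x^*\vee s)\wedge(s'\vee z)\) lies in \(B\). By (8),
\[
\bar D(y)\le3\theta+\theta+\beta<\beta_c .
\]
Therefore \(y_c\ne s_c\), which means that \(x^*_c>s_c\ge r_c\). Since \([r,r']\) is a unit box, \(x^*_c\ge r'_c\). Thus Step 5 preserves (iii). It preserves (i) because \(r'\le q\). It preserves (ii) by (9), since it does not change \(r'\vee z\).

The coordinate \(z_b\) is never changed, and the bound on \(\bar D(z)\) follows from Step 2. **End of Proof of Claim 1.**

**Claim 2:** Let \(D\) be the old residual. If \(\Phi\ge D-\theta\) and \(\min\Phi\le\theta\), then Sharpen returns a point at which \(\Phi\le\min\Phi+\eta\).

**Proof of Claim 2:** Fix a minimizer \(x^*\) of \(\Phi\). Extensions only lower the residual, so in every working copy
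\[
\Phi-\bar D\ge-2\theta,\qquad\bar D(x^*)\le3\theta.\tag{10}
\]
Call a round *successful* if it reaches Step 3 and some \(Q_j\) with \(j\) not bad contains a point at which \(\Phi\le\Phi(x^*)+\eta/2\). If any round is successful, the output is optimal to within \(\eta/2+3\zeta\le\eta\).

We show that in every round the losses lie in \([0,1]\), and that in an unsuccessful round
\[
\sum_b\sum_t\mu_b(t)h_b(t)-\sum_bh_b(x^*_b)\ge\gamma.\tag{11}
\]

Suppose first that Step 2 finds a conflict. Then \(a\ne b\), because \(u^{k,b}_b=z^{k-1}_b\le z^k_b\). By Claim 1, \(x^*_b\ge z^{k-1}_b\) implies \(x^*_a>z^k_a\). Thus the second sum in (11) is at most \(1\). The first sum is at least \(1-(k-1)/M+k/M\). Since \(\gamma\le1/M\), (11) holds.

Suppose now that there is no conflict. Then \(u^k\in Q_k\) for \(1\le k\le M\), so the points \(u^k\) form a chain. Step 3 treats at most \(K\) values of \(k\), and at most \(2K\) indices are bad. The regime is constant between successive image chains, and between the corners and the nearest image chains. Hence \(P\) has easy layers. It has at most \(K(2K+2)\le4K^2\) interior points.

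By Claim 1 and (8), \(\bar D(u^k)\le N(N+2)\Gamma\). Each interior point of \(P\) has the form \((p\vee u^k)\wedge u^{k+1}\) for a pivot \(p\), so \(\bar D\le3N(N+2)\Gamma\) there. Since \(\Phi-\bar D\) is separable, Lemma 1 and (10) give
\[
\Phi^P=\bar D^P+(\Phi-\bar D)\ge-12K^2N(N+2)\Gamma-2\theta\ge-\Theta .
\]
Thus Lemma 3 applies in Step 4. Each computed component has at most \(2M\) jumps, each of size at most \(2\Theta+2\zeta\). The losses therefore lie in \([0,1]\).

If \(j\) is not bad, each point of \(P\) lies either below all of \(Q_j\) or above all of \(Q_j\). Hence \(Q_j\) is contained in a layer of \(P\). So \(Q_j\) is easy, as Step 3 requires, and \(\Phi^P=\Phi\) on \(Q_j\).

Assume that the round is unsuccessful. For \((j-1)/M<\lambda\le j/M\), the cell that contains \(x(\lambda)\) lies in \(Q_j\). Note that \(-\Theta\le\Phi(x^*)+\eta/2\le\Theta\). Lemma 3 gives \(\ell(x(\lambda))\ge\Phi(x^*)+\eta/2\) if \(j\) is not bad, and \(\ell(x(\lambda))\ge-\Theta\) in any case. Since \(\ell\le\Phi^P\le\Phi\),
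\[
\int_0^1\ell(x(\lambda))\,d\lambda\ \ge\ \Phi(x^*)+\frac\eta2-\frac{2K}M\cdot2\Theta\ \ge\ \ell(x^*)+\frac\eta4 .
\]
The integral equals \(\sum_b\sum_t\mu_b(t)\ell_b(t)\). By (6), the errors in the computed jumps change the difference between this sum and \(\ell(x^*)\) by at most \(4MN\zeta\le\eta/8\). Dividing by \(5M\Theta\) gives (11).

Finally, put \(\alpha=\gamma/(2N)\) and consider \(\sum_b\ln\mu_b(x^*_b)\). For \(0\le y\le1/2\) we have \(-y-y^2\le\ln(1-y)\le-y\). By (11), an unsuccessful round increases this sum by at least
\[
\alpha\gamma-N\alpha^2=\gamma^2/(4N).
\]
The sum starts at \(-N\ln(T+1)\ge-N(\kappa+1)\), and it is never positive. Hence some round is successful. **End of Proof of Claim 2.**

We now show by induction that each entry adds at most \(2\eta\) to the error of the new calibration. That error then never exceeds \(2L\eta=E/4\).

Consider a call to Sharpen for entry \(i\). Let \(\Psi=D'-v_i1_{S_i}\), and let \(D_i=f-\sum_{j\le i}v_j1_{S_j}\) be formed from the old values. A cut belongs to at most \(N+1\) of the sets \(S_j\). Lemma 5, applied to the entries before \(i\), therefore gives
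\[
\|\Psi-D_i\|_\infty\le10N(N+1)L^2E=\theta-2E.
\]
(For \(i=0\) we have \(\Psi=D_0\).) Since \(D_i\ge D\), the function (5) satisfies \(\Phi\ge\Psi\ge D-\theta\).

The old pivot \(q^i\) lies in \(S_i\), and \(D_i(q^i)=D(q^i)\le E\). Thus \(\Psi(q^i)\le\theta-E\). If \(i=0\), this point lies in \(B\). If \(i\ge1\), let \(y\) be its projection onto the new layer that meets \(S_i\). Then \(y\in B\), and (2) for the new calibration gives \(\Psi(y)\le\Psi(q^i)+E\). In both cases \(\min\Phi\le\theta\), so Claim 2 applies.

Outside \(B\) we have \(\Phi\ge-E-\theta+4\theta>\theta+\eta\). Hence the point \(q\) that Sharpen returns lies in \(B\), where \(\Phi=D'-v_i\). It follows that \(w\le\min_BD'\) and \(D'(q)-w\le\eta+2\zeta\le2\eta\). This completes the induction.

The new calibration is fine by Lemma 4(b), and its error is at most \(E/4\). The assumption made at the start of the phase therefore holds again after \(E\) is halved. When the algorithm stops, (3) gives \(f(q^0)\le\min f+\epsilon\).

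It remains to count operations. There are \(O(\log(KN\kappa U/\epsilon))\) phases. Working copies are discarded, so each phase lengthens the list by at most \(KN\kappa\) entries. Thus \(L\) is polynomial in \(n\). So is \(\theta/\eta=O(N^2L^3)\), and by (7) so are \(M\) and \(1/\gamma\). A round of Sharpen makes \(O(MN^3K\kappa+K^2N\kappa)\) extensions, which gives a polynomial bound \(R\).

Each \(\mu_b\) is stored as a list of intervals and values, and it gains \(O(M)\) intervals per round. Hence the number of uses of Lemma 2, and the size of each, are polynomial. None of these counts depends on \(\delta\), so a tolerance of \(\epsilon/\Pi(n)\) achieves the required \(\zeta\). All estimates can be rounded to a fixed precision of that order, which keeps the lengths of all numbers polynomial. □

## Section 5. Piecewise Convex Costs.

We now let time be continuous. Let \(f:[0,1]^N\to[-\Lambda,\Lambda]\) be submodular, with \(|f(x)-f(y)|\le\Lambda\|x-y\|_1\). Assume that a deterministic oracle evaluates \(f\) at rational points to any requested accuracy.

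**Theorem 3.** Suppose that one of the following holds.

(a) We have an oracle for a nondecreasing map \(\rho:[0,1]^N\to\{0,\dots,K\}\), and \(f\) is convex on every box \([p,q]\) with \(\rho(p)=\rho(q)\).

(b) We are given \(K\) rational hyperplanes, and \(f\) is convex on each of the regions into which they divide \([0,1]^N\).

Then \(f\) can be minimized to within \(\epsilon\) over any rational sub-box, in oracle time polynomial in \(N\), \(K\), \(\log(\Lambda/\epsilon)\) and the length of the data.

**Proof.** Assume (a). Divide each side of the sub-box into \(T\) equal parts, and restrict \(f\) and \(\rho\) to the resulting grid. Properties I and II hold.

A Lipschitz convex function can be minimized over a box, from its values, in time polynomial in the number of digits required (Grötschel, Lovász and Schrijver (1988), Section 4.3). On a plain box we do this to within \(\Lambda/T\), round the point to the grid, and evaluate \(f\) there to within \(\Lambda/T\). This gives Property III with \(\delta=(N+2)\Lambda/T\).

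The minimum over the grid is within \(N\Lambda/T\) of the true minimum. Since \(\Pi\) grows only polynomially in \(\log T\), Theorem 2 applies with accuracy \(\epsilon/2\) for some \(T\) with \(\log T=O(\log(2NK\Lambda/\epsilon))\).

We reduce (b) to (a). Call a hyperplane \(a\cdot x=c\) *monotone* if its normal can be taken nonnegative. Let \(\rho(x)\) be the number of monotone hyperplanes for which \(a\cdot x\ge c\). A box whose corners have equal regimes lies in the closure of one region \(C\) of the monotone hyperplanes alone. It suffices to show that \(f\) is convex on \(C\).

Take a remaining hyperplane \(H\). Its normal \(a\) has entries \(a_i>0>a_j\). Let \(z\in H\) be interior to the cube and on no other hyperplane. Near \(z\) the restriction of \(f\) to \(H\) is convex, so it is differentiable at almost every such \(z\). At such a point the directional derivative \(f'(z;\cdot)\) is sublinear on each side of \(H\) and linear along \(H\). It is therefore linear on each side, and for some constant \(\nu\),
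\[
f'(z;v)+f'(z;-v)=\nu\,|a\cdot v|\qquad\text{for all }v.
\]

Let \(v=|a_j|e_i-a_ie_j\) and \(\bar v=|a_j|e_i+a_ie_j\), where \(e_i\) and \(e_j\) are unit vectors. Then \(a\cdot v\ne0\) and \(a\cdot\bar v=0\). For \(t>0\), the join and meet of \(z\pm tv\) are \(z\pm t\bar v\). Submodularity gives
\[
\nu|a\cdot v|\ge f'(z;\bar v)+f'(z;-\bar v)=0 .
\]
Thus \(\nu\ge0\), and the slope of \(f\) along a line does not drop when the line crosses \(H\) at \(z\). Almost every segment in \(C\) meets the hyperplanes only at points of this kind. Hence \(f\) is convex along almost every segment, and by continuity it is convex on the closure of \(C\). □

In two cases the exact optimum can be found in polynomial time.

First, suppose that Properties I and II hold, and that \(f\) is integer-valued, exactly computable and L♮-convex on every plain box. An L♮-convex function on a box can be minimized in oracle time polynomial in \(N\) and \(\log T\) (Murota (2003), Section 10.3). Theorem 2 then applies with \(\delta=0\).

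Second, let \(f\) be a sum of continuous submodular functions on \([0,1]^N\), each given by a list of rational polyhedra that cover the cube and a rational affine function on each polyhedron. The terms may involve any number of variables. Apply Theorem 3(b) to the hyperplanes that define the polyhedra. For each term choose a polyhedron that contains the resulting point, and solve the linear program over their intersection. The optimal values of all such programs are rationals of polynomial length, and \(\min f\) is the least of them. If \(\epsilon\) is smaller than the gap between distinct values, the chosen program is optimal.

## Section 6. Conclusions.

For submodular functions, efficient minimization within ordered regimes implies efficient global minimization. Any algorithm for a class of submodular functions on boxes can serve as the oracle in Property III, provided it is deterministic and attains the required tolerance.

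The ordering of the regimes cannot be dropped. Let \(N=2\), and take the two regimes \(x_1\le x_2\) and \(x_1>x_2\). Let \(f(x)=2|x_1-x_2|-1_S(x)\), where \(S=\{x_1=t^*\}\) and \(t^*\) is unknown. On a box inside either regime, the minimum is at the corner nearest the diagonal. Each oracle call therefore tests a single value of \(t^*\), and \(T\) calls are needed in the worst case.

The polynomial in Theorem 2 has a high degree, and we do not propose the algorithm for practical use in its present form. It computes cuts, and it does not compute flows. We do not know whether the dependence on \(\log U\) can be removed when the oracle is exact.

## References

Arora, S., E. Hazan and S. Kale (2012). The multiplicative weights update method: a meta-algorithm and applications. *Theory of Computing* 8, 121–164.

Axelrod, B., Y. P. Liu and A. Sidford (2020). Near-optimal approximate discrete and continuous submodular function minimization. *Proceedings of SODA 2020*.

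Bach, F. (2019). Submodular functions: from discrete to continuous domains. *Mathematical Programming* 175, 419–459.

Bixby, R. E., W. H. Cunningham and D. M. Topkis (1985). The partial order of a polymatroid extreme point. *Mathematics of Operations Research* 10, 367–378.

Bodirsky, M., M. Mamino and C. Viola (2018). Submodular functions and valued constraint satisfaction problems over infinite domains. arXiv:1804.01710.

Chawla, S. and K. Sheridan (2026). Brief announcement: A special case of maximum flow over time with network changes. arXiv:2605.00277.

Edmonds, J. (1970). Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications*, Gordon and Breach, 69–87.

Grötschel, M., L. Lovász and A. Schrijver (1988). *Geometric Algorithms and Combinatorial Optimization*. Springer.

Han, S., A. Gómez and J.-S. Pang (2022). On polynomial-time solvability of combinatorial Markov random fields. Preprint.

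Hoffman, A. J. and D. E. Schwartz (1978). On lattice polyhedra. In *Combinatorics (Keszthely, 1976)*, North-Holland, 593–598.

Hoppe, B. and É. Tardos (2000). The quickest transshipment problem. *Mathematics of Operations Research* 25, 36–62.

Joneja, D. and R. Roundy. A continuous-time network flow problem arising from machine scheduling: an algorithm. Manuscript, Columbia University and Cornell University.

Möhring, R. H., A. S. Schulz, F. Stork and M. Uetz (2003). Solving project scheduling problems by minimum cut computations. *Management Science* 49, 330–350.

Murota, K. (2003). *Discrete Convex Analysis*. SIAM.

Schrijver, A. (2000). A combinatorial algorithm minimizing submodular functions in strongly polynomial time. *Journal of Combinatorial Theory B* 80, 346–355.

Topkis, D. M. (1978). Minimizing a submodular function on a lattice. *Operations Research* 26, 305–321.

## Appendix: The Job Shop Subproblem

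Joneja and Roundy relax the machine capacities of a job shop by charging a price for machine time. Scale the horizon to \([0,1]\), and let \(x_k\) be the start time of operation \(k\). The remaining problem has the form
\[
\text{(S)}\qquad\min\ c(x)\quad\text{subject to}\quad x_l\ge x_k+p_{kl}\ \ \text{for all arcs }(k,l),\qquad x\in[0,1]^N .
\]
In their model \(c\) is separable and piecewise linear, and their algorithm needs the network to be a forest. Lot splitting combined with assembly creates cycles, and the lags can then no longer be removed. For separable piecewise linear \(c\), the general network can be handled by the cell argument of Lemma 2, in the manner of Hoppe and Tardos. We do not claim that case as new.

Theorem 3 allows an arbitrary network with rational lags, together with any cost \(c\) that satisfies its hypotheses. The cost may couple all of the operations, it may be nonlinear, and it may be known only through a subroutine. For example, its formula may change each time the total weighted tardiness passes a contractual threshold. It must be submodular and Lipschitz overall, and convex on the boxes that lie between consecutive thresholds.

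To remove the constraints, assume that (S) is feasible, and compute the latest feasible schedule \(x^{\rm late}\) by shortest paths. Let
\[
V(x)=\sum_{(k,l)}\max\{0,\ x_k+p_{kl}-x_l\}.
\]
This function is convex and submodular, so Theorem 3 applies to \(c+N\Lambda V\) on \([\mathbf 0,x^{\rm late}]\). That box contains every feasible schedule.

Given \(x\) in the box, let \(\bar x\) be the least vector above \(x\) that satisfies the arc constraints. Then \(\bar x\le x^{\rm late}\), so \(\bar x\) is feasible. Each \(\bar x_l\) equals \(x_k\) plus the sum of the lags along some simple path from a node \(k\) to \(l\), possibly of length zero. Hence \(\bar x_l-x_l\le V(x)\), and
\[
c(\bar x)\le c(x)+N\Lambda V(x).
\]
An \(\epsilon\)-optimal point of the penalized problem therefore yields a feasible, \(\epsilon\)-optimal schedule for (S), in time polynomial in the size of the data, \(K\) and \(\log(1/\epsilon)\).
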